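\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[utf8]{inputenc}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}

\title{On the limits of a reduction for integer resource allocation problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a resource allocation problem with submodular constraints in which activity $i$ has cost $a_if(x_i/a_i+b_i)$ for one convex function $f$. Schoot Uiterkamp, Gerards, and Hurink showed that, for continuous variables, the optimal allocation for quadratic $f$ is optimal for every $f$. Their preprint asserts the same for integer variables, but this can fail when the weights $a_i$ differ. We determine exactly how many allocations must take the place of the single one. With $n$ integer variables, some set of at most $2^{n-1}$ allocations contains an optimum for every $f$. Conversely, for every $\rho\geq1$ there is an instance on which no smaller set guarantees a $\rho$-approximation for all nonnegative convex $f$. This instance has $b=0$ and no constraints other than nonnegativity and the resource total. We also prove that $3n-2$ non-adaptive evaluations of $f$ are sufficient, and in the worst case necessary, to find an optimum. If the weights take two values, the worst-case number of allocations is the largest product of positive integers with sum $n$. Finally, for $b=0$, rationally independent weights, and no side constraints, we compute the exact mean of this number over all resource totals.
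\end{abstract}

\section{Introduction}
\label{sec_intro}

A resource allocation problem (RAP) asks how to split a fixed total among $n$ activities so that the sum of their convex costs is as small as possible \cite{Ibaraki1988,Katoh2013}. Often the resource comes in indivisible units, such as samples in a survey or seats in a parliament. Many common side constraints, including bounds on single activities and on disjoint or nested groups of activities, are submodular constraints \cite{Fujishige2005}.

Schoot Uiterkamp, Gerards, and Hurink \cite{SGH} observed that in many applications the cost of activity $i$ has the form $a_if(x_i/a_i+b_i)$, with a weight $a_i>0$, a shift $b_i$, and a convex function $f$ that all activities share. They call such problems $(a,b,f)$-separable. Extending \cite{Fujishige1980,Nagano2012}, they showed that with continuous variables and submodular constraints, the optimal solution for $f(y)=\frac12y^2$ is optimal for every $f$. Thus, the problem can be solved without knowing $f$.

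Corollary~1 of \cite{SGH} states this reduction for integer variables as well.\footnote{All statement numbers and comments refer to the arXiv version of \cite{SGH}. We have not compared it with the journal version.} Its proof uses an optimality condition on one-sided derivatives that integer optima need not satisfy, and the statement is false for general weights. That it fails is implicit in apportionment theory: the choices $f(y)=y^2$ and $f(y)=1/y$ give the methods of Webster and Hill, which can disagree \cite{Balinski2001}. This leaves open how much of the reduction can be saved. One might hope that a few allocations together serve all $f$, or that they do so approximately.

In this article, we show that the exact worst-case number of allocations is $2^{n-1}$, and that allowing an arbitrarily large fixed approximation ratio does not save even one of them. Equivalently, a solver needs no information on $f$ in the continuous case and exactly $n-1$ bits in the integer case. We also determine how many values of $f$ must be requested in advance, and we show that large numbers of allocations are needed on average and when there are only two different weights.

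Several related results are known. For equal weights the integer reduction is valid; see \cite{Frank2018} for the case $b=0$. Schoot Uiterkamp \cite{SU2022} characterizes the feasible sets that have a simultaneously optimal solution for all parameters, and treats the integer case for unit weights. Simultaneous approximation of many objectives, by one solution or by a small portfolio, is studied in \cite{Goel2006,Gupta2025}. Proximity theorems \cite{Hochbaum1994,Moriguchi2011} place an integer optimum near the continuous one. They thereby confine the search to a region that does not depend on $f$, but do not give the exact counts obtained here. The closest work is that of Cembrano et al.\ \cite{Cembrano2024} on apportionment. They prove that stationary and power-mean divisor methods have $O(n^{4/3})$ different outcomes on an instance, and they note that general divisor methods can have exponentially many. To our knowledge, neither the exact bound, nor its validity under submodular constraints, nor its persistence under approximation was known.

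Our contributions are the following.
\begin{enumerate}
\item Under submodular constraints, $2^{n-1}$ allocations suffice to serve every convex $f$ exactly. In the worst case this many are needed for any given approximation ratio (Theorems~\ref{th_upper} and~\ref{th_lower}).
\item The worst-case number of non-adaptive evaluations of $f$ needed for an optimal solution is exactly $3n-2$ (Theorem~\ref{th_eval}). For laminar constraints and their special cases, this gives a reduction to three quadratic RAPs and recovers the running times stated in \cite{SGH}.
\item For $b=0$, rationally independent weights, and no side constraints, we give a formula for the mean number of allocations needed (Theorem~\ref{th_mean}). If the weights differ by at most a fixed factor $\kappa>1$, the largest mean is $\exp(\sqrt{n\ln\kappa}+O(\log n))$.
\item With two different weights, we determine the worst case exactly; it is $3^{n/3}$ when $3$ divides $n$. With at most $d\leq n$ different weights, it is $2^{n-\Theta(n/d)}$ (Theorem~\ref{th_few}).
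\end{enumerate}

Section~\ref{sec_pre} introduces the notation. Section~\ref{sec_main} contains the bound $2^{n-1}$ and Section~\ref{sec_eval} the results on evaluations. Section~\ref{sec_special} treats special cases, Section~\ref{sec_appl} discusses two applications, and Section~\ref{sec_concl} concludes.

\section{Problem formulation and preliminaries}
\label{sec_pre}

\subsection{Notation and definitions}

Let $\N:=\{1,\ldots,n\}$ with $n\geq2$. We write $e^i$ for the $i$th unit vector, $\bar e$ for the all-ones vector, and $x(\mathcal S):=\sum_{i\in\mathcal S}x_i$. Throughout, the feasible set is
\[
\C=\{x\in\mathbb Z^n \mid x(\mathcal S)\leq r(\mathcal S)\text{ for all }\mathcal S\subset\N,\ x(\N)=R\},
\]
where $r:2^{\N}\to\mathbb Z$ is submodular, $r(\emptyset)=0$, and $r(\N)=R$. This set is finite and nonempty. A pair $(i,k)$ with $i\neq k$ is \emph{exchangeable} at $x\in\C$ if $x-e^i+e^k\in\C$, and $\E(x)$ is the set of these pairs. We use two standard facts \cite[Chapters 4 and 6]{Murota2003}.
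\begin{description}
\item[(F1)] If $x,z\in\C$ and $x_i>z_i$, then there is a $k$ with $x_k<z_k$, $(i,k)\in\E(x)$, and $(k,i)\in\E(z)$.
\item[(F2)] A point $x\in\C$ minimizes a separable convex function over $\C$ if and only if no point $x-e^i+e^k$ with $(i,k)\in\E(x)$ has a smaller value.
\end{description}

Given $a\in\mathbb R^n_{>0}$ and $b\in\mathbb R^n$, we call $y_i(t):=t/a_i+b_i$ the \emph{level} of activity $i$ when it receives $t$ units. For convex $f:\mathbb R\to\mathbb R$, the objective is
\[
\Phi_f(x):=\sum_{i\in\N}a_if(y_i(x_i)).
\]
We represent the $t$th unit of activity $i$ by the interval $I_i(t):=[y_i(t-1),y_i(t)]$. Since this interval has length $1/a_i$, the marginal cost of the unit is the slope $f[I_i(t)]$, where $f[I]:=(f(q)-f(p))/(q-p)$ for $I=[p,q]$.

We write $[p,q]\preceq[p',q']$ if $p\leq p'$ and $q\leq q'$, and we use $\prec$ if the intervals are also different. By convexity, $I\prec I'$ implies $f[I]\leq f[I']$, with strict inequality if $f$ is strictly convex. Two intervals are incomparable precisely when one lies in the interior of the other.

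\subsection{Problem classification}

As in \cite{SGH}, $(a,b,f)$-S/$\beta$/I is the problem of minimizing $\Phi_f$ over $\C$, and $(a,b)$-Q/$\beta$/I is the case $f(y)=\frac12y^2$. The field $\beta$ describes $\C$. General submodular constraints are denoted by SC and bounds $l_i\leq x_i\leq u_i$ by Box. The types GBC, NC, and LC add to Box lower and upper bounds on $x(\N_j)$ for $m$ sets $\N_j$ that form a partition, a chain, and a laminar family, respectively. Feasible instances of these types with integer data are special cases of SC. By a problem \emph{without side constraints} we mean the Box instance
\[
\Delta_R:=\{x\in\mathbb Z^n_{\geq0}\mid x(\N)=R\}.
\]

An \emph{instance} is a triple $(\C,a,b)$. A set $\mathcal U\subseteq\C$ is \emph{universal} if it contains a minimizer of $\Phi_f$ for every convex $f$. We denote the smallest size of a universal set by $\mu(\C,a,b)$. For $\rho\geq1$ and $f\geq0$, a solution $x$ is \emph{$\rho$-approximate} if $\Phi_f(x)\leq\rho\min_{\C}\Phi_f$. The set $\mathcal U$ is \emph{$\rho$-universal} if it contains such a solution for every nonnegative convex $f$. In this terminology, Corollary~1 of \cite{SGH} would imply that $\mu$ is always $1$.

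\section{A tight bound on the size of universal sets}
\label{sec_main}

We start with a necessary condition for optimality that does not involve $f$. Call $x\in\C$ \emph{stable} if there is no $(i,k)\in\E(x)$ with $I_k(x_k+1)\prec I_i(x_i)$.

\begin{lemma}
\label{lemma_stable}
The stable solutions form a universal set, and every stable solution $x$ satisfies
\begin{equation}
y_i(x_i-1)<y_k(x_k+1)\qquad\text{for all }(i,k)\in\E(x).
\label{eq_bal}
\end{equation}
\end{lemma}
\begin{proof}
The exchange $(i,k)$ changes the objective by $f[I_k(x_k+1)]-f[I_i(x_i)]$. Hence, for strictly convex $f$, all minimizers are stable. For arbitrary convex $f$, take minimizers for $f(y)+\epsilon y^2$. Since $\C$ is finite, one of them occurs for a sequence $\epsilon\downarrow0$, and this solution also minimizes $\Phi_f$. Finally, if \eqref{eq_bal} fails for $(i,k)$, then $I_k(x_k+1)$ ends no later than $I_i(x_i)$ begins, so $x$ is not stable.
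\end{proof}

The upper bound now follows by counting residue classes modulo two, a device familiar from the geometry of numbers (see, e.g., \cite{Doignon1973}).

\begin{theorem}
\label{th_upper}
No two different solutions that satisfy \eqref{eq_bal} are congruent modulo $2$. Consequently, $\mu(\C,a,b)\leq2^{n-1}$ for every instance.
\end{theorem}
\begin{proof}
Suppose that $x\neq z$ satisfy \eqref{eq_bal} and are congruent. Choose $i$ with $x_i>z_i$ and $k$ as in (F1). Then $x_i\geq z_i+2$ and $z_k\geq x_k+2$, which gives the contradiction
\[
y_i(x_i-1)<y_k(x_k+1)\leq y_k(z_k-1)<y_i(z_i+1)\leq y_i(x_i-1).
\]
The integer vectors with sum $R$ fall into $2^{n-1}$ classes modulo $2$, so the bound follows from Lemma~\ref{lemma_stable}.
\end{proof}

Next, we show that this bound cannot be improved for any approximation ratio. In the construction, each of $n-1$ activities has one critical unit. The intervals of these units are nested, and their lengths grow so quickly that a convex function can make each unit cheap or expensive independently of the others. The last activity takes the remaining resource.

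\begin{theorem}
\label{th_lower}
For all $n\geq2$ and $\rho\geq1$, there are an instance $(\Delta_R,a,0)$ with rational weights and $2^{n-1}$ nonnegative, non-decreasing convex functions such that each function has exactly one $\rho$-approximate solution and these solutions are pairwise different. In particular, every $\rho$-universal set of this instance has at least $2^{n-1}$ elements.
\end{theorem}
\begin{proof}
Fix an integer $M>2\rho(n+1)$ and let $T:=M^{3n}$. For $j=1,\ldots,n-1$, define
\[
N_j:=\frac{T}{M^{3j}},\qquad a_j:=\frac{N_j}{T+n+2j},
\]
and let $a_n:=1$ and $R:=T+\sum_{j<n}N_j$. Since $6n\leq M^3\leq T$, we have $\frac12M^{-3j}\leq a_j\leq M^{-3j}$ for $j<n$, and therefore
\begin{equation}
y_j(N_j-1)\leq T,\qquad y_j(N_j)=T+n+2j,\qquad y_j(N_j+1)\geq T+n+2j+1.
\label{eq_levels}
\end{equation}
For $S\subseteq\{1,\ldots,n-1\}$, define
\begin{align*}
f_S(T+v)&:=\max\{0,\ v-(n-1-|S|)\} && \text{for real } v\leq n,\\
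f_S(T+n+2j-1)&:=M^{3j-2} && \text{for } j=1,\ldots,n,\\
f_S(T+n+2j)&:=\begin{cases}M^{3j-1}&\text{if }j\in S,\\ M^{3j}&\text{if }j\notin S,\end{cases} && \text{for } j=1,\ldots,n-1.
\end{align*}
Interpolate linearly between consecutive integers and continue the last piece to the right. The function $f_S$ is nonnegative and non-decreasing, and $f_S(T+n)=|S|+1\leq M/2$. Thus, $f_S(w+1)\geq2f_S(w)$ for each integer $w$ with $T+n\leq w\leq T+3n-2$. At each such $w$ we get
\[
f_S(w+1)-f_S(w)\geq f_S(w)\geq f_S(w)-f_S(w-1),
\]
so $f_S$ is convex.

Define $x^S\in\Delta_R$ by $x^S_j:=N_j$ for $j\in S$, $x^S_j:=N_j-1$ for the other $j<n$, and $x^S_n:=T+n-1-|S|$. By \eqref{eq_levels}, only the activities in $S$ incur a cost, and
\[
\Phi_{f_S}(x^S)=\sum_{j\in S}a_jM^{3j-1}\leq\frac{n-1}{M}<\frac1{2\rho}.
\]
Any other $z\in\Delta_R$ has $z_i\geq x^S_i+1$ for some $i$. The cost of this activity is at least $1$ if $i=n$, at least $a_iM^{3i}\geq\frac12$ if $i<n$ and $i\notin S$, and at least $a_iM^{3i+1}\geq\frac12$ if $i\in S$. Hence $\Phi_{f_S}(z)\geq\frac12>\rho\,\Phi_{f_S}(x^S)$.
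\end{proof}

The numbers in this instance have $O(n\log(\rho n))$ bits if $M$ is chosen minimal. Moreover, the result does not depend on an optimal value being zero: adding $1/M$ to every $f_S$ raises each objective value by at most $2/M$, and the proof still applies.

The same functions give a lower bound for algorithms that learn about $f$ by evaluating it.

\begin{corollary}
\label{col_adaptive}
Let $\rho\geq1$. Suppose that a randomized algorithm makes at most $Q$ adaptive evaluations of $f$ and, for every instance $(\Delta_R,a,0)$ and every nonnegative convex $f$, returns a $\rho$-approximate solution with probability at least $\frac12$. Then $Q\geq n-\log_2n-2$.
\end{corollary}
\begin{proof}
For $y\leq T+n+1$, the value $f_S(y)$ depends only on $|S|$. For any other $y$, it depends only on whether one particular index belongs to $S$. Thus, once the random choices and $|S|$ are fixed, the algorithm has at most $2^Q$ possible outputs. For uniformly random $S$, its success probability is therefore at most $n2^Q/2^{n-1}$.
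\end{proof}

\section{Reduction to three quadratic RAPs}
\label{sec_eval}

Although there can be exponentially many stable solutions, they all lie in a small box, and two quadratic RAPs locate this box. Let $b^{\pm}_i:=b_i\pm\frac1{2a_i}$, and let $x^+$ and $x^-$ be optimal over $\C$ for $(a,b^+)$-Q/SC/I and $(a,b^-)$-Q/SC/I. In these problems, the $t$th unit of activity $i$ has marginal cost $y_i(t)$ and $y_i(t-1)$, respectively. For $\C=\Delta_R$ and $b=0$, the solutions $x^+$ and $x^-$ are the Jefferson and Adams apportionments \cite{Balinski2001}. Choose an index $i^+$ that maximizes $y_i(x^+_i)$ and an index $i^-$ that minimizes $y_i(x^-_i)$, and set
\[
\underline x:=x^--\bar e+e^{i^-},\qquad \overline x:=x^++\bar e-e^{i^+}.
\]

\begin{lemma}
\label{lemma_box}
Every stable $x$ satisfies $\underline x\leq x\leq\overline x$, and $\sum_{i\in\N}(\overline x_i-\underline x_i)=2n-2$.
\end{lemma}
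\begin{proof}
Suppose that $x_i>x_i^+$. By (F1), there is a $k$ with $x_k<x^+_k$, $(i,k)\in\E(x)$, and $(k,i)\in\E(x^+)$. From \eqref{eq_bal} and the optimality of $x^+$, we obtain
\[
y_i(x_i^+)\leq y_i(x_i-1)<y_k(x_k+1)\leq y_k(x^+_k)\leq y_i(x^+_i+1).
\]
Hence $i\neq i^+$ and $x_i\leq x^+_i+1$. Similarly, if $x_i<x_i^-$, there is a $k$ with $x^-_k<x_k$, $(i,k)\in\E(x^-)$, and $(k,i)\in\E(x)$, so that
\[
y_i(x^-_i-1)\leq y_k(x^-_k)\leq y_k(x_k-1)<y_i(x_i+1)\leq y_i(x_i^-).
\]
Hence $i\neq i^-$ and $x_i\geq x^-_i-1$. The last claim holds because $x^+(\N)=x^-(\N)$.
\end{proof}

We call a finite set $\mathcal Q\subset\mathbb R$ \emph{sufficient} for an instance if some rule that sees only the values of $f$ on $\mathcal Q$ returns a minimizer of $\Phi_f$ for every convex $f$.

\begin{theorem}
\label{th_eval}
Every instance has a sufficient set of at most $3n-2$ points. For every $n\geq2$, there is a Box instance that has no smaller sufficient set.
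\end{theorem}
\begin{proof}
By Lemmas~\ref{lemma_stable} and~\ref{lemma_box}, the levels $y_i(t)$ with integer $t\in[\underline x_i,\overline x_i]$ form a sufficient set. There are at most $(2n-2)+n$ of them.

For the lower bound, let $R:=n-1$. For $j<n$, let $x_j\in\{0,1\}$, $a_j:=1/(n+2j)$, and $b_j:=-j$, so that $I_j(1)=[-j,n+j]$. Let $a_n:=1$, $b_n:=0$, and $0\leq x_n\leq n-1$. The attainable levels form the set
\[
\mathcal P:=\{-(n-1),\ldots,2n-1\}\setminus\{n\}
\]
of $3n-2$ integers, and each of them belongs to exactly one activity. We show that a finite set $\mathcal Q$ that misses some $p\in\mathcal P$ is not sufficient.

If $0\leq p\leq n-1$, choose $t\in\{1,\ldots,n-1\}$ with $p\in\{t-1,t\}$. Otherwise, let $t:=1$. Define $h(v):=(v-t+\frac12)^2$ for $v=0,\ldots,n$ and $h(-j):=h(n+j):=3^jn^2$ for $j=1,\ldots,n-1$. All second differences of $h$ are positive. So for small $\epsilon>0$, the piecewise linear interpolation $g$ of the values $h(v)-\epsilon v^2$, extended affinely, is convex. Let $f(y):=g(y)+\epsilon y^2$.

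Since $f[I_j(1)]=0$ for $j<n$, the minimizers of $\Phi_f$ are the feasible solutions with $x_n\in\{t-1,t\}$. By the choice of $t$, some of them have an activity at level $p$ and some do not. Let $\psi$ be a smooth function with compact support that equals $1$ at $p$ and vanishes on $(\mathcal P\cup\mathcal Q)\setminus\{p\}$. For small $\eta>0$, the functions $f+\eta\psi$ and $f-\eta\psi$ are convex, and they agree on $\mathcal Q$. No optimal solution for the first function has an activity at level $p$, whereas every optimal solution for the second one does.
\end{proof}

\begin{corollary}
\label{col_three}
For $\beta\in\{\mathrm{Box},\mathrm{GBC},\mathrm{NC},\mathrm{LC}\}$, the problem $(a,b,f)$-S/$\beta$/I can be solved with at most $3n-2$ evaluations of $f$ and three integer quadratic RAPs of type $\beta$, each with at most $2n-2$ variables.
\end{corollary}
\begin{proof}
Compute $x^+$ and $x^-$, and intersect $[\underline x,\overline x]$ with the given bounds $[l,u]$. Call the resulting box $[l',u']$. Substitute $x_i=l'_i+\sum_{l'_i<t\leq u'_i}\xi_{it}$ with $\xi_{it}\in\{0,1\}$, and give $\xi_{it}$ the cost coefficient $c_{it}:=f[I_i(t)]$. Since $c_{it}$ is non-decreasing in $t$, the cheapest representation of $x$ costs $\Phi_f(x)-\Phi_f(l')$. Replacing each activity by its binary variables preserves disjointness and inclusion of the sets $\N_j$. Finally, on $\{0,1\}$ the term $c_{it}\xi_{it}$ differs from $\frac12(\xi_{it}+c_{it}-\frac12)^2$ by a constant.
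\end{proof}

Suppose that $f$ can be evaluated in constant time. Then the quadratic algorithms surveyed in \cite[Section~4]{SGH} give $O(n)$ time for Box and GBC, $O(n\log m)$ for NC, and $O(n^2)$ for LC. Thus, the running times stated there for integer variables remain valid, although by Corollary~\ref{col_adaptive} they cannot be achieved without access to $f$.

\section{Results for special cases}
\label{sec_special}

In this section, we examine how $\mu$ depends on the constraints and the weights. Table~\ref{tab_results} gives an overview.

\begin{table}[ht!]
\centering
\begin{tabular}{lll}
\toprule
Constraints & Parameters & Largest value of $\mu$\\
\midrule
SC, or only $\Delta_R$ & arbitrary & $2^{n-1}$\\
SC, or only GBC & at most $d\leq n$ different weights & $2^{n-\Theta(n/d)}$\\
SC, or only GBC & at most two different weights & $\Theta(3^{n/3})$\\
SC & equal weights & $1$\\
\midrule
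$\Delta_R$, mean over $R$ & $b=0$, rationally independent weights & $\exp(\sqrt{n\ln\kappa}+O(\log n))$\\
 & within a fixed factor $\kappa>1$ & \\
\bottomrule
\end{tabular}
\caption{Sizes of smallest universal sets.}
\label{tab_results}
\end{table}

\subsection{Box constraints: universal sets and order ideals}

For a Box instance, consider the intervals $I_i(t)$ with $l_i<t\leq u_i$, ordered by $\preceq$. An \emph{ideal} is a downward closed set of intervals. For a feasible $x$, let $\mathcal D(x)$ consist of the intervals with $t\leq x_i$.

\begin{lemma}
\label{lemma_ideal}
Consider a Box instance in which different units have different intervals. A feasible $x$ is stable if and only if $\mathcal D(x)$ is an ideal. In that case, $x$ is the unique minimizer of $\Phi_f$ for some convex $f$. Hence $\mu$ equals the number of stable solutions.
\end{lemma}
\begin{proof}
If $\mathcal D(x)$ is an ideal, then $x$ is stable by definition. Otherwise, $I_k(t')\prec I_i(t)$ for some units with $t\leq x_i$ and $t'>x_k$. Then $i\neq k$, the pair $(i,k)$ is exchangeable, and $I_k(x_k+1)\preceq I_k(t')\prec I_i(t)\preceq I_i(x_i)$. So $x$ is not stable.

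We claim that for every ideal $\mathcal D$ of a finite family of intervals, some convex $f$ has $f[I]<0$ for $I\in\mathcal D$ and $f[I]>0$ for the other intervals. We use induction on the size of the family, the empty family being trivial. Let $p<p'$ be the two smallest and $q'<q$ the two largest distinct endpoints.

Suppose first that all intervals with endpoint $p$ belong to $\mathcal D$. Remove them, take a function for the remaining family, and add $K\max\{0,p'-y\}$. For large $K$, the slopes on the removed intervals become negative, and the other slopes do not change. Otherwise, some $I\notin\mathcal D$ has endpoint $p$. Every interval $J$ with endpoint $q$ then satisfies $I\preceq J$, so $J\notin\mathcal D$. In this case, we remove these intervals $J$ and add $K\max\{0,y-q'\}$ instead. This proves the claim.

Applying the claim to $\mathcal D(x)$ gives a function $f$ for which each $x_i$ is the unique minimizer of the cost of activity $i$ over the integers in $[l_i,u_i]$. So $x$ lies in every universal set, and the last statement follows from Lemma~\ref{lemma_stable}.
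\end{proof}

This identifies the parameters for which the integer reduction in \cite{SGH} holds as stated.

\begin{corollary}
\label{col_char}
Fix $a$ and $b$. Every optimal solution of the quadratic problem is optimal for all convex $f$, for every feasible set $\C$, if and only if no interval $I_i(t)$ lies in the interior of an interval $I_k(t')$, where $t,t'\in\mathbb Z$. For $b=0$, this holds if and only if each ratio $a_i/a_k>1$ equals $(p+1)/p$ for some positive integer $p$.
\end{corollary}
\begin{proof}
If one interval lies in the interior of another, use box constraints that leave only the choice between these two units. Then $\mu=2$ by Lemma~\ref{lemma_ideal}. Otherwise, any two intervals are comparable. The slope of $\frac12y^2$ on an interval is its midpoint. So a quadratic optimum $x$ has $I_i(x_i)\preceq I_k(x_k+1)$ for all $(i,k)\in\E(x)$, and it is optimal for all $f$ by (F2).

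For $b=0$ and $\alpha:=a_i/a_k>1$, the condition says that each interval $[t-1,t]$ contains an integer multiple of $\alpha$. This fails for irrational $\alpha$, because the multiples have density $1/\alpha<1$ and only the multiple $0$ lies in two such intervals. Let $\alpha=p'/p$ in lowest terms. Each of the $p+1$ multiples in $[0,p']$ lies in exactly one of the $p'$ intervals $[t-1,t]\subseteq[0,p']$, and no two lie in the same one. By periodicity, the condition is equivalent to $p'=p+1$.
\end{proof}

For example, the reduction is valid for equal weights and any $b$, and also for $a=(6,8,9,12)$ and $b=0$.

\subsection{No side constraints: the mean over all resource totals}

In Theorem~\ref{th_lower}, the total $R$ is tailored to the weights. We now fix the weights and average over $R$.

\begin{theorem}
\label{th_mean}
Let $a_1>\dots>a_n>0$ be linearly independent over $\mathbb Q$. Define $F_0:=0$, $F_1:=a_1$, and
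\[
F_j:=2F_{j-1}-\frac{a_j}{a_{j-1}}F_{j-2}\qquad\text{for }j=2,\ldots,n.
\]
Then
\[
\bar\mu(a):=\lim_{X\to\infty}\frac1X\sum_{R=1}^X\mu(\Delta_R,a,0)=\frac{F_n}{a_1+\dots+a_n}.
\]
\end{theorem}
\begin{proof}
Let $A:=a(\N)$, and order the intervals $I_i(t)$ with $t\geq1$ by $\preceq$. They are pairwise different. An ideal of size $R$ among the intervals with $t\leq R$ is also an ideal of the whole family, since an interval above $I_i(R+1)$ has at least $R$ predecessors with $t\leq R$. By Lemma~\ref{lemma_ideal}, the sum in the theorem therefore counts the nonempty ideals of size at most $X$.

Taking maximal elements gives a bijection from the nonempty finite ideals to the nonempty antichains. An antichain is a sequence of intervals, each in the interior of the next. Longer intervals have smaller weights, so these intervals belong to activities $i_1<\dots<i_s$. Given these indices, the antichain is determined by its innermost interval $I_{i_1}(t)$.

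Let $\theta:=t/a_{i_1}$. The corresponding ideal contains all intervals with right endpoint at most $\theta-1/a_n$ and none with right endpoint above $\theta+1/a_n$. Its size is thus $A\theta+O(1)$, where the constant depends only on $a$. Up to a bounded error, we must count the integers $t\leq a_{i_1}X/A$ for which the antichain exists.

For $j=2,\ldots,s$, let $v_j$ be the fractional part of $ta_{i_j}/a_{i_1}$, and let $v_1:=1$. The only candidate for the $j$th interval of the antichain is $[\theta-v_j/a_{i_j},\ \theta+(1-v_j)/a_{i_j}]$. With $\lambda_j:=a_{i_j}/a_{i_{j-1}}$, the antichain exists if and only if
\[
\lambda_jv_{j-1}<v_j<1-\lambda_j+\lambda_jv_{j-1}\qquad\text{for }j=2,\ldots,s.
\]
These inequalities define an open polytope in $[0,1]^{s-1}$ of volume $\prod_{j=2}^s(1-\lambda_j)$. The numbers $1,a_{i_2}/a_{i_1},\ldots,a_{i_s}/a_{i_1}$ are linearly independent over $\mathbb Q$. By Weyl's theorem \cite{Weyl1916}, the vectors $(v_2,\ldots,v_s)$ are therefore uniformly distributed in the unit cube as $t$ runs through the positive integers. It follows that
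\[
A\,\bar\mu(a)=\sum_{s\geq1}\ \sum_{i_1<\dots<i_s}a_{i_1}\prod_{j=2}^s\Bigl(1-\frac{a_{i_j}}{a_{i_{j-1}}}\Bigr).
\]

Let $H_j$ be the sum of the terms with $i_s=j$. Put $F'_j:=\sum_{i\leq j}H_i$ and $G_j:=-1+\sum_{i\leq j}H_i/a_i$. Then
\[
H_j=a_j+\sum_{i<j}H_i\Bigl(1-\frac{a_j}{a_i}\Bigr)=F'_{j-1}-a_jG_{j-1},
\]
so $G_j=G_{j-1}+H_j/a_j=F'_{j-1}/a_j$ for $j\geq1$. Substituting this back gives $H_j=F'_{j-1}-(a_j/a_{j-1})F'_{j-2}$ for $j\geq2$. Hence $F'_j$ satisfies the same recurrence as $F_j$ and has the same initial values.
\end{proof}

\begin{corollary}
\label{col_mean}
Let $a$ be as in Theorem~\ref{th_mean}.
\begin{enumerate}
\item If $a_j=q^{j-1}$ with $q\in(0,1)$ transcendental and $\sigma:=\sqrt{1-q}$, then
\[
\bar\mu(a)=\frac{\sigma\bigl((1+\sigma)^n-(1-\sigma)^n\bigr)}{2(1-q^n)}.
\]
\item If $a_1/a_n\leq\kappa$, then $1<\bar\mu(a)\leq\kappa\, e^{\sqrt{n\ln\kappa}}$. For fixed $\kappa>1$, there are such weights with $\bar\mu(a)=\Omega\bigl(n^{-1/2}e^{\sqrt{n\ln\kappa}}\bigr)$.
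\end{enumerate}
\end{corollary}
\begin{proof}
Part (1): The recurrence has characteristic roots $1\pm\sigma$, so $F_n=((1+\sigma)^n-(1-\sigma)^n)/(2\sigma)$. Moreover, $A=(1-q^n)/\sigma^2$.

Part (2): Let $\delta_j:=1-a_j/a_{j-1}$, so that $\sum_j\delta_j\leq\ln\kappa$. With $H_j=F_j-F_{j-1}$ and $\tau:=\sqrt{\ln(\kappa)/n}$, the recurrence reads
\[
\begin{pmatrix}H_j\\ \tau F_{j-1}\end{pmatrix}
=(\mathrm{Id}+B_j)\begin{pmatrix}H_{j-1}\\ \tau F_{j-2}\end{pmatrix},
\qquad B_j:=\begin{pmatrix}0&\delta_j/\tau\\ \tau&0\end{pmatrix}.
\]
In particular, $H_j\geq H_1=a_1$, which gives $F_n\geq na_1>A$. Entrywise, we have $0\leq\mathrm{Id}+B_j\leq e^{B_j}$. Since $w^\top B_jw\leq\frac12(\tau+\delta_j/\tau)\|w\|_2^2$ for all $w$, the spectral norm of $e^{B_j}$ is at most $\exp(\frac12(\tau+\delta_j/\tau))$. Thus, for all $j$,
\[
H_j\leq a_1\exp\Bigl(\frac{n\tau}2+\frac{\ln\kappa}{2\tau}\Bigr)=a_1e^{\sqrt{n\ln\kappa}}.
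\]
The upper bound follows because $A\geq na_1/\kappa$. For the last statement, apply Part (1) with $\kappa^{-1/(n-1)}<q<\kappa^{-1/n}$. Then $\sigma=\sqrt{\ln(\kappa)/n}+O(n^{-3/2})$ and $n\ln(1+\sigma)=\sqrt{n\ln\kappa}+O(1)$.
\end{proof}

Since $\bar\mu(a)>1$ and $\mu\leq2^{n-1}$, for every rationally independent weight vector a positive proportion of all totals $R$ has no simultaneously optimal solution. Furthermore, the mean in Part (1) tends to $2^{n-1}$ as $q\to0$. So for widely spaced weights of this form, the bound of Theorem~\ref{th_upper} is attained for most totals.

\subsection{Submodular constraints with few different weights}

Let $\mu_d(n)$ be the largest value of $\mu$ over all instances with $n$ activities and at most $d$ different weights. Let $\Pi(n)$ be the largest product of positive integers with sum $n$. For $n\equiv0,1,2\pmod3$, this number is $3^{n/3}$, $4\cdot3^{(n-4)/3}$, and $2\cdot3^{(n-2)/3}$, respectively.

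\begin{theorem}
\label{th_few}
We have $\mu_2(n)=\Pi(n)$ and, for $1\leq d\leq n$,
\[
2^{\,n-\lceil n/d\rceil}\leq\mu_d(n)\leq2^{\,n-\lceil n/(2d)\rceil}.
\]
The lower bounds hold already for instances of type GBC.
\end{theorem}
\begin{proof}
The upper bounds are proved in Appendix~\ref{app_few}. For the lower bounds, we combine independent blocks. A block of size $s\leq n$ distributes $s-1$ units. It has one activity with weight $1$, shift $0$, and range $\{0,\ldots,s-1\}$, and it has binary activities $j=1,\ldots,s-1$. In a block of the first kind, $I_j(1)=[-j,n+j]$. In a block of the second kind, $I_j(1)=[j-n,j+n]$. All these intervals contain $[0,s-1]$ in their interior.

In a block of the first kind, the intervals $I_j(1)$ are pairwise incomparable, so all $2^{s-1}$ feasible solutions are stable. In a block of the second kind, they form a chain, so there are $s$ stable solutions. By Lemma~\ref{lemma_ideal}, each stable solution is the unique optimum of its block for some convex function.

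Now partition $\N$ into blocks, fix the total of each block, and translate the shifts so that the levels of different blocks lie in disjoint ranges. Select a stable solution and a corresponding function in each block. We may take this function to be affine on either side of the range of its block. An affine function contributes a constant to the cost of a block with a fixed total. Hence, for the sum of the selected functions, the selected solutions together form the unique optimum. So $\mu$ is at least the product of the numbers of stable solutions of the blocks.

Blocks of the second kind use only the weights $1$ and $1/(2n)$ and give $\Pi(n)$. A partition into $\lceil n/d\rceil$ blocks of the first kind, each of size at most $d$, uses at most $d$ weights and gives $2^{n-\lceil n/d\rceil}$.
\end{proof}

\section{Impact on applications}
\label{sec_appl}

\subsection{Stratified sampling}

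Suppose that stratum $i$ has size $N_i$ and standard deviation $S_i$, and that at least one sample is drawn from each stratum. Minimizing the variance of the estimator amounts to minimizing $\sum_ia_i^2/x_i$ with $a_i:=N_iS_i$. This objective is $(a,0,f)$-separable for $f(y)=1/y$, continued affinely below the smallest attainable level. In \cite[Section~5.3]{SGH}, the problem is replaced by a single integer quadratic RAP.

This can give a wrong answer. For $a=(5,12)$ and $R=5$, the unique quadratic optimum is $(1,4)$, with $\sum_ia_i^2/x_i=61$. The allocation $(2,3)$ has value $60.5$. Corollary~\ref{col_three} finds the correct allocation in $O(n)$ time.

\subsection{Apportionment}

Let $a$ be a vector of populations and $R$ a number of seats. A \emph{divisor method} is given by increasing signposts $\delta(t)\in[t-1,t]$ and returns the minimizers of $\sum_i\sum_{t=1}^{x_i}\delta(t)/a_i$ over $\Delta_R$ \cite{Balinski2001}. Our results make the exponential growth noted in \cite{Cembrano2024} exact for outcomes without ties.

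\begin{corollary}
For given populations of $n$ states and a given house size, at most $2^{n-1}$ apportionments occur as the unique output of some divisor method. This bound is attained for every $n\geq2$.
\end{corollary}
\begin{proof}
A unique output $x$ satisfies $\delta(x_i)/a_i<\delta(x_k+1)/a_k$ for all $(i,k)\in\E(x)$. This implies \eqref{eq_bal}, so Theorem~\ref{th_upper} gives the bound.

For tightness, take the instance of Theorem~\ref{th_lower}. Given $S$, let $\delta(N_j):=N_j$ for $j\in\{1,\ldots,n-1\}\setminus S$, and let $\delta(t):=t-\frac12$ for all other $t$. Put $\theta:=T+n-1-|S|$. By \eqref{eq_levels} and the bounds $1/a_j\geq6n$ and $N_j<T$ for $j<n$, every seat assigned by $x^S$ has price $\delta(t)/a_i\leq\theta$, and every other seat has a price above $\theta$. So $x^S$ is the unique output. Scaling the rational weights to integers does not change the outputs.
\end{proof}

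\section{Conclusions and outlook}
\label{sec_concl}

We determined how far the reduction of $(a,b,f)$-separable RAPs to quadratic RAPs extends to integer variables. In the worst case, the single solution of the continuous problem must be replaced by exactly $2^{n-1}$ solutions, whether one asks for optimality or for any fixed approximation ratio. The dependence on $f$ is nevertheless confined to $3n-2$ function values, which two quadratic RAPs identify in advance.

Two gaps remain. For $3\leq d<n$, the bounds on $n-\log_2\mu_d(n)$ in Theorem~\ref{th_few} differ by a factor of up to two. Moreover, the optimal number of \emph{adaptive} evaluations is only located between $n-\log_2n-2$ and $3n-2$.

\appendix
\section{Proof of the upper bounds in Theorem~\ref{th_few}}
\label{app_few}

We may assume that the levels $y_i(t)$ with $i\in\N$ and $t\in\mathbb Z$ are pairwise different. Indeed, any $b$ is a limit of shift vectors with this property. Since $\C$ is finite, one set $\mathcal U$ is a smallest universal set for infinitely many members of such a sequence. By continuity of $\Phi_f$ in $b$, this set is also universal for $b$. We bound the number of stable solutions under this assumption.

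Let $x$ be stable and $(i,k)\in\E(x)$. Then $y_i(x_i-1)<y_k(x_k)$ or $y_i(x_i)<y_k(x_k+1)$. Comparing the lengths $1/a_i$ and $1/a_k$ shows that
\begin{align}
y_i(x_i-1)&<y_k(x_k) &&\text{if }a_i\leq a_k,\label{eq_A}\\
y_i(x_i)&<y_k(x_k+1) &&\text{if }a_i\geq a_k.\label{eq_B}
\end{align}

\begin{lemma}
\label{lemma_weights}
Let $x$ and $z$ be stable.
\begin{enumerate}
\item If $x_k=z_k$ for all $k$ with $a_k<a_i$, then $|x_i-z_i|\leq1$.
\item If $x$ and $z$ agree outside a set of activities of equal weight, then $x=z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1): Suppose that $x_i\geq z_i+2$ and choose $k$ as in (F1). Then $a_k\geq a_i$. Applying \eqref{eq_A} to $(i,k)\in\E(x)$ and \eqref{eq_B} to $(k,i)\in\E(z)$ gives the contradiction
\[
y_i(x_i-1)<y_k(x_k)<y_k(z_k)<y_i(z_i+1)\leq y_i(x_i-1).
\]
Part (2): Suppose that $x_i>z_i$ and choose $k$ as in (F1). Then $a_k=a_i$, and two applications of \eqref{eq_B} give the contradiction
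\[
y_i(x_i)<y_k(x_k+1)\leq y_k(z_k)<y_i(z_i+1)\leq y_i(x_i).\qedhere
\]
\end{proof}

Let $\mathcal W$ be the set of all activities of one given weight. Let $\mathcal L$ and $\mathcal H$ be the sets of activities of smaller and larger weight. Applying Part (1) in order of non-decreasing weight shows that the stable solutions have at most $2^{|\mathcal L|}$ different restrictions to $\mathcal L$.

Fix one such restriction. By Part (1), there are integers $w_i$ such that all stable solutions with this restriction have $x_i\in\{w_i,w_i+1\}$ for $i\in\mathcal W$. Let $\C'$ be the set of all $x\in\C$ with this restriction and these ranges. Property (F1) holds within $\C'$, since the two exchanged vectors lie coordinatewise between $x$ and $z$. By Part (2), a stable solution in $\C'$ is determined by its restriction to $\mathcal H$.

\begin{lemma}
\label{lemma_range}
For $h\in\mathcal H$, let $p_h:\mathbb Z\to\mathbb R$ be non-decreasing. Let $\mathcal X$ be a nonempty set of solutions $x\in\C'$ such that $p_h(x_h)<p_k(x_k+1)$ for all $(h,k)\in\E(x)$ with $h,k\in\mathcal H$. Then the numbers $t_h:=\max_{x\in\mathcal X}x_h-\min_{x\in\mathcal X}x_h$ satisfy $\sum_{h\in\mathcal H}t_h\leq|\mathcal W|$.
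\end{lemma}
\begin{proof}
Let $\Psi$ be a separable function of the variables in $\mathcal H$ in which the $t$th unit of $h$ has marginal cost $p_h(t)$. Let $\overline z$ minimize $\Psi$ among the points $z\in\C'$ with the smallest $z(\mathcal W)$. Let $\underline z$ minimize $\Psi$ among those with the largest $z(\mathcal W)$. Take $x\in\mathcal X$ and $h\in\mathcal H$.

Suppose that $x_h>\overline z_h$. By (F1), there is a $k$ with $x_k<\overline z_k$, $(h,k)\in\E(x)$, and $\overline z+e^h-e^k\in\C'$. Minimality of $\overline z(\mathcal W)$ forces $k\in\mathcal H$. This gives the contradiction
\[
p_h(x_h)<p_k(x_k+1)\leq p_k(\overline z_k)\leq p_h(\overline z_h+1)\leq p_h(x_h).
\]
Suppose that $x_h<\underline z_h$. Then there is a $k$ with $\underline z_k<x_k$, $(k,h)\in\E(x)$, and $\underline z-e^h+e^k\in\C'$. Maximality of $\underline z(\mathcal W)$ forces $k\in\mathcal H$, and we obtain the contradiction
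\[
p_k(x_k)<p_h(x_h+1)\leq p_h(\underline z_h)\leq p_k(\underline z_k+1)\leq p_k(x_k).
\]
Hence $\sum_ht_h\leq\overline z(\mathcal H)-\underline z(\mathcal H)=\underline z(\mathcal W)-\overline z(\mathcal W)\leq|\mathcal W|$.
\end{proof}

\paragraph{At most two weights.}
Let $\mathcal W$ be the class of smallest weight, so that $\mathcal L=\emptyset$. By \eqref{eq_B}, Lemma~\ref{lemma_range} applies with $p_h=y_h$ to the set of all stable solutions. Their number is thus at most $\prod_{h\in\mathcal H}(t_h+1)$. Since $\sum_h(t_h+1)\leq|\mathcal W|+|\mathcal H|=n$, this product is at most $\Pi(n)$.

\paragraph{At most $d$ weights.}
Let $\mathcal W$ be a largest class, so that $|\mathcal W|\geq n/d$. In addition to the restriction to $\mathcal L$, fix the parity $\pi_h$ of $x_h$ for each $h\in\mathcal H$. Let $\mathcal X$ be the set of stable solutions that match these choices, and suppose that it is nonempty.

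Define $p_h(t):=y_h(t')$, where $t'$ is the element of $\{t-1,t\}$ whose parity differs from $\pi_h$. This function is non-decreasing. For $x\in\mathcal X$, we have $p_h(x_h)=y_h(x_h-1)$ and $p_h(x_h+1)=y_h(x_h+1)$. So Lemma~\ref{lemma_range} applies by \eqref{eq_bal}. Each $x_h$ takes at most $\lfloor t_h/2\rfloor+1$ values, and therefore
\[
|\mathcal X|\leq\prod_{h\in\mathcal H}\bigl(\lfloor t_h/2\rfloor+1\bigr)\leq2^{\lfloor|\mathcal W|/2\rfloor}.
\]
There are at most $2^{|\mathcal L|+|\mathcal H|}=2^{n-|\mathcal W|}$ choices of the restriction and the parities. Hence the number of stable solutions is at most $2^{n-\lceil|\mathcal W|/2\rceil}\leq2^{n-\lceil n/(2d)\rceil}$. \qed

\begin{thebibliography}{99}

\bibitem{Balinski2001}
M.~L. Balinski and H.~P. Young.
\newblock {\em Fair Representation: Meeting the Ideal of One Man, One Vote}.
\newblock Brookings Institution Press, 2nd edition, 2001.

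\bibitem{Cembrano2024}
J.~Cembrano, J.~Correa, U.~Schmidt-Kraepelin, A.~Tsigonias-Dimitriadis, and V.~Verdugo.
\newblock New combinatorial insights for monotone apportionment.
\newblock arXiv:2410.23869, 2024.

\bibitem{Doignon1973}
J.-P. Doignon.
\newblock Convexity in cristallographical lattices.
\newblock {\em J. Geom.}, 3:71--85, 1973.

\bibitem{Frank2018}
A.~Frank and K.~Murota.
\newblock Discrete decreasing minimization, Part II: Views from discrete convex analysis.
\newblock arXiv:1808.08477, 2018.

\bibitem{Fujishige1980}
S.~Fujishige.
\newblock Lexicographically optimal base of a polymatroid with respect to a weight vector.
\newblock {\em Math. Oper. Res.}, 5(2):186--196, 1980.

\bibitem{Fujishige2005}
S.~Fujishige.
\newblock {\em Submodular Functions and Optimization}.
\newblock Elsevier, 2nd edition, 2005.

\bibitem{Goel2006}
A.~Goel and A.~Meyerson.
\newblock Simultaneous optimization via approximate majorization for concave profits or convex costs.
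\newblock {\em Algorithmica}, 44:301--323, 2006.

\bibitem{Gupta2025}
S.~Gupta, J.~Moondra, and M.~Singh.
\newblock Balancing notions of equity: Trade-offs between fair portfolio sizes and achievable guarantees.
\newblock In {\em Proceedings of SODA}, 2025.

\bibitem{Hochbaum1994}
D.~S. Hochbaum.
\newblock Lower and upper bounds for the allocation problem and other nonlinear optimization problems.
\newblock {\em Math. Oper. Res.}, 19(2):390--409, 1994.

\bibitem{Ibaraki1988}
T.~Ibaraki and N.~Katoh.
\newblock {\em Resource Allocation Problems: Algorithmic Approaches}.
\newblock MIT Press, 1988.

\bibitem{Katoh2013}
N.~Katoh, A.~Shioura, and T.~Ibaraki.
\newblock Resource allocation problems.
\newblock In {\em Handbook of Combinatorial Optimization}, pages 2897--2988. Springer, 2nd edition, 2013.

\bibitem{Moriguchi2011}
S.~Moriguchi, A.~Shioura, and N.~Tsuchimura.
\newblock M-convex function minimization by continuous relaxation approach: Proximity theorem and algorithm.
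\newblock {\em SIAM J. Optim.}, 21(3):633--668, 2011.

\bibitem{Murota2003}
K.~Murota.
\newblock {\em Discrete Convex Analysis}.
\newblock SIAM, 2003.

\bibitem{Nagano2012}
K.~Nagano and K.~Aihara.
\newblock Equivalence of convex minimization problems over base polytopes.
\newblock {\em Jpn. J. Ind. Appl. Math.}, 29(3):519--534, 2012.

\bibitem{SU2022}
M.~H.~H. Schoot Uiterkamp.
\newblock A characterization of simultaneous optimization, majorization, and (bi)submodular polyhedra.
\newblock arXiv:2201.06596, 2022.

\bibitem{SGH}
M.~H.~H. Schoot Uiterkamp, M.~E.~T. Gerards, and J.~L. Hurink.
\newblock On a reduction for a class of resource allocation problems.
\newblock arXiv:2008.11829, 2020. Journal version in {\em INFORMS J. Comput.}, 2022.

\bibitem{Weyl1916}
H.~Weyl.
\newblock \"Uber die Gleichverteilung von Zahlen mod.\ Eins.
\newblock {\em Math. Ann.}, 77:313--352, 1916.

\end{thebibliography}
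\end{document}
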